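# Efficient index sampling via limited independence

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperFQI explores by feeding a random index to a hypermodel of the action-value function. Its regret analysis gives every state an independent index that stays fixed during an episode. Such a mapping is too large to store in the problems for which the method is intended, and the substitutes used in practice are not covered by the analysis. We ask how much independence the mapping needs. One shared index, multiplied at each state by a hashed sign, keeps the Bayesian regret bound $\tilde O(H^2\sqrt{|\mathcal X||\mathcal A|K})$ with a seed of nearly logarithmic length. Arbitrary four-wise independent signs cost at most a further factor $\tilde O(\sqrt H)$.

Both results follow from a general comparison inequality. In any linear program with $N$ inequality constraints and for even $q\ge4$, symmetric $q$-wise independent perturbations of the objective, inflated by $\tilde O(N^{1/q})$, raise the expected optimum essentially as much as Gaussian ones. The exponent $1/q$ is optimal. For Markov decision processes, $N^{1/q}$ can be replaced by $\sqrt H$. For $q=3$, the inflation may have to be polynomial in the number of states even when $H=2$.

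## 1. Introduction

An agent can explore by acting greedily on a randomly perturbed value function. The Bayesian analysis of this method rests on stochastic optimism: in expectation, the perturbed optimal value is at least the true one (Osband et al., 2019). The argument compares the perturbations with posterior errors one state at a time, and so uses their independence across states.

HyperFQI (Li et al., 2023), later developed as HyperAgent (Li et al., 2024), generates the perturbations incrementally from an index of logarithmic dimension. Independence is supplied by an *index mapping*, which assigns a separate index to every state. Action selection and all target computations in an episode must consult the same mapping. The implementation avoids storing it in one of two ways (Li et al., 2023, Appendix A.1.2). It either draws a new index at every evaluation, or uses one index for all states. Neither scheme is the one analysed.

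Other ways of reducing randomness do not close this gap. In linear bandits with general action sets, the guarantees for a shared index or an ensemble use a dimension at least proportional to the number of parameters (Li et al., 2025; Janz et al., 2026). Xiong et al. (2022) attain near-minimax regret with one scalar seed, but multiply it by explicit count-based widths and clip the values. Arguments that establish optimism along a single optimal policy lose at least a factor $\sqrt{|\mathcal X|}$ (Russo, 2019; Agrawal et al., 2021).

Standard pseudorandomness results do not apply directly either. They control a halfspace (Diakonikolas et al., 2010), or an intersection of halfspaces with a seed polylogarithmic in their number (O'Donnell et al., 2019). The event that the optimal value is small has one halfspace for each of $|\mathcal A|^{|\mathcal S|}$ policies. We show that, once the noise may be inflated, the relevant quantity is the number of Bellman constraints.

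### 1.1 Contributions

We replace the index mapping by $\boldsymbol\xi(s)=\epsilon(s)\xi$, where $\xi$ is a shared index and $\epsilon(s)$ is a sign computed from a short seed. Write $N=|\mathcal S||\mathcal A|$.

- A seed of $O(\log N(\log\log N)^2)$ bits preserves the regret bound of HyperFQI up to logarithms. Four-wise independent signs lose at most $\tilde O(\sqrt H)$. See Section 4.2.
- We compare expected optimal values under Gaussian and dependent noise, for all linear programs and, with a different bound, for MDPs. See Theorem 4.3.
- The comparison is sharp in three respects. Its exponent is optimal, four-wise independence cannot be weakened to three-wise, and it needs at least $\log_2((|\mathcal X|-1)/M)$ seed bits at index dimension $M$. See Proposition 4.4.

The closest mathematical precedent we know is Fawzi (2021). He applies hypercontractivity to the slack functions of a polytope to bound polyhedral approximations of the semidefinite cone in Gaussian width. Our Lemma C.1 uses a related first-order estimate, which we turn into a linear decision rule in the sense of Ben-Tal et al. (2004). Four-wise independent signs for a *single* linear form are classical (Berger, 1997; Alon et al., 1999).

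## 2. Preliminary

### 2.1 Reinforcement learning

We use the model of Li et al. (2023, Assumptions E.1 and E.2). The state space $\mathcal S$ consists of $H$ layers, each of size $|\mathcal X|$, so that $N=H|\mathcal X||\mathcal A|$. An episode starts in the first layer according to $\rho$, advances one layer per step, and ends in a terminal state of value zero. The rewards $r_{sa}\in[0,1]$ are known. The transition vectors are independent, with
$$P_{sa}\sim\mathrm{Dirichlet}(\alpha_{0,sa}),\qquad \mathbf 1^\top\alpha_{0,sa}=\beta\ge3.$$
An agent that follows policy $\pi_k$ in episode $k$ has Bayesian regret
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E\big[\rho^\top(V^*-V^{\pi_k})\big].$$

### 2.2 Hypermodel

Let $n_{k,sa}$ be the number of visits to $(s,a)$ before episode $k$, and $\hat P_{k,sa}$ the empirical transition vector. Each pair has a prior vector $\mathbf z_{0,sa}$ and receives a vector $\mathbf z_{j,sa}$ on its $j$th visit. These vectors are independent and uniform on the unit sphere of $\mathbb R^M$. Put
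$$m_{sa}(n)=\frac{\sigma}{n+\beta}\Big(\sqrt\beta\,\mathbf z_{0,sa}+\sum_{j=1}^n\mathbf z_{j,sa}\Big),\qquad m_{k,sa}=m_{sa}(n_{k,sa}).$$
Given an index mapping $\boldsymbol\xi_k:\mathcal S\to\mathbb R^M$, tabular HyperFQI with prior mean $H$ computes
$$Q_k(s,a)=\frac{\beta H+n_{k,sa}(r_{sa}+\hat P_{k,sa}^\top V_k)}{n_{k,sa}+\beta}+m_{k,sa}^\top\boldsymbol\xi_k(s),\qquad V_k(s)=\max_aQ_k(s,a).\tag{1}$$

## 3. Algorithm

Only the index mapping and the scale $\sigma$ are changed.

**Algorithm 1: HyperFQI with hashed signs.** In each episode $k$:

1. Draw $\xi_k\sim N(0,I_M)$ and a seed for $\epsilon_k:\mathcal S\to\{-1,1\}$, independently of each other and of everything else.
2. Use $\boldsymbol\xi_k(s)=\epsilon_k(s)\xi_k$ for both targets and action selection, as in (1).
3. Act greedily with respect to $Q_k$, and store the transitions with their vectors $\mathbf z$.

The signs are *$q$-wise independent* if any $q$ of them are independent and uniform. For example, encode states in a field of size $2^{\lceil\log_2|\mathcal S|\rceil}$, evaluate a random polynomial of degree below $q$, and read one bit of the result. This takes $q\lceil\log_2|\mathcal S|\rceil$ seed bits. The index of any state can then be recomputed whenever it is needed.

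## 4. Analysis

We first explain what the signs must accomplish and state the comparison inequality. We then give the regret bound. Proofs are in the appendices.

### 4.1 Why do hashed signs preserve optimism?

**Example 4.1.** Two actions at the initial state lead to distributions $p,p'$ over $|\mathcal X|$ states. The only reward is the perturbation $b_s^\top y(s)$ collected at the second state $s$, where $b_s\in\mathbb R^M$. For a centred random mapping $y$, the optimal value $F(y)$ satisfies
$$\mathbb EF(y)=\tfrac12\,\mathbb E\Big|\sum_s(p_s-p'_s)\,b_s^\top y(s)\Big|.\tag{2}$$
With independent Gaussian indices, this is positive whenever some term is nonzero. With a shared index, the terms can cancel exactly. If targets are averaged over resampled indices, both actions have value zero. Four-wise independent signs prevent cancellation because they control the second and fourth moments of the sum.

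The example has only two policies. For the general case, let $\mathcal P$ be a nonempty bounded intersection of $\mathbb R^N_{\ge0}$ with an affine subspace. For $c\in\mathbb R^N$ and $B\in\mathbb R^{N\times J}$, define
$$F(y)=\max_{x\in\mathcal P}\langle c+By,x\rangle,\qquad \omega=\max_{x,x'\in\mathcal P}\langle c,x-x'\rangle.$$
The optimal value of a layered MDP has this form, with $\mathcal P$ its set of state-action occupancy measures. We allow transition rows to sum to less than one, in which case the missing mass ends the episode. Throughout, $g\sim N(0,I_J)$.

**Definition 4.2.** A random vector $\eta\in\mathbb R^J$ is *$\Lambda$-regular* if $\eta$ and $-\eta$ have the same law and, for every unit vector $v$,
$$\mathbb E\langle v,\eta\rangle^2=1,\qquad \mathbb E\langle v,\eta\rangle^4\le\Lambda.$$

**Theorem 4.3 (Comparison under limited independence).** *Let $\eta$ be $\Lambda$-regular, let $0<\delta\le1/3$, and put $\ell=\log(N/\delta)$. Then*
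$$\mathbb EF(\kappa\eta)\ge\mathbb EF(g)-\delta\omega\tag{3}$$
*under either of the following conditions.*

*(a) $\kappa\ge6T\sqrt\ell$, where $\mathbb P(|\langle v,\eta\rangle|>T)\le1/(4\Lambda N)$ for every unit vector $v$.*

*(b) $\mathcal P$ is the occupancy polytope of a layered MDP of horizon $H$, and $\kappa\ge48\,\ell\sqrt{\Lambda(H+\ell)}$.*

Suppose $\eta$ is a symmetric $q$-wise independent sign vector, with $q\ge4$ even. Then $\Lambda=3$ and $\mathbb E\langle v,\eta\rangle^q\le q^{q/2}$, so (a) applies with $T=\sqrt q\,(12N)^{1/q}$.

**Proposition 4.4 (Sharpness).** *In each of the following cases, $\omega=0$.*

*(i) For every even $q\ge4$ and infinitely many $N$, there are a linear program and a symmetric $q$-wise independent sign vector for which (3) requires $\kappa\ge N^{1/q}/(6\sqrt{\log N})$.*

*(ii) Let $|\mathcal X|\ge4$ be a power of two. There are an instance of Example 4.1 and three-wise independent signs for which (3), with $\eta(s)=\epsilon(s)\xi$, requires $\kappa\ge\sqrt{|\mathcal X|}$.*

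*(iii) Suppose the signs use $t$ seed bits, with $2^tM<|\mathcal X|-1$. For any nonzero vectors $b_s$ in Example 4.1, there are $p,p'$ for which (3), with $\eta(s)=\epsilon(s)\xi$, fails for every $\kappa$.*

### 4.2 Regret bound

**Theorem 4.5 (Regret with hashed signs).** *Let $\ell=\log(3NK)$. Run Algorithm 1 with $M\ge768\,\ell$ and $\sigma=\sqrt6\,\kappa H$, where the signs and $\kappa$ are given by any row below. Then*
$$\mathrm{Regret}(K)\le33\,\kappa\,\ell^2H^2\sqrt{\beta|\mathcal X||\mathcal A|K}.$$

| Signs | Sufficient seed length | $\kappa$ |
|---|---|---|
| Any $q$-wise independent family, $q\ge4$ even | $q\lceil\log_2\lvert\mathcal S\rvert\rceil$ | $6q(36N)^{1/q}\sqrt\ell$ |
| Any four-wise independent family | $4\lceil\log_2\lvert\mathcal S\rvert\rceil$ | $144\,\ell\sqrt{H+\ell}$ |
| The family of Appendix D | $O(\log N(\log\log N)^2)$ | $O(\sqrt\ell\log N)$ |

**Remark 4.6.** The last row, or the first with $q\asymp\log N$, gives the rate of Li et al. (2023, 2024) using one index per episode instead of $|\mathcal S|$. The same rate holds for a signed one-hot index, that is, for an ensemble of logarithmically many perturbation heads (Appendix D). This rate is not minimax; for the minimax optimality of exact posterior sampling, see Goo and Hong (2026).

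**Remark 4.7.** Proposition 4.4 concerns inequality (3). It is not a regret lower bound, and it leaves the regret of a shared Gaussian index without signs undetermined. We also do not know whether the factor $\sqrt H$ in Theorem 4.3(b) is necessary. Like those of HyperFQI, our regret guarantees are tabular.

## Appendix A. Regret bound

Let $\mathcal F_k$ contain everything the agent has observed or drawn before episode $k$. Given $\mathcal F_k$, the rows $P_{sa}$ are independent Dirichlet vectors with total mass $n_{k,sa}+\beta$ and mean
$$\bar P_{k,sa}=\frac{\alpha_{0,sa}+n_{k,sa}\hat P_{k,sa}}{n_{k,sa}+\beta}.$$
Suppressing $k$, write $b_{sa}=m_{k,sa}/\kappa$ and $w_{sa}^2=3H^2/(n_{k,sa}+\beta)$. Let $\mathcal G_k\in\mathcal F_k$ be the event that, for all $s$ and all distinct $a,a'$,
$$\|b_{sa}\|^2\ge w_{sa}^2,\qquad\|b_{sa}-b_{sa'}\|^2\ge w_{sa}^2+w_{sa'}^2.\tag{4}$$

**Lemma A.1.** $\mathbb P(\mathcal G_k^c)\le1/K$.

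*Proof.* For fixed coefficients $u_j$ and independent uniform unit vectors $\mathbf z_j$, Li et al. (2023, Lemma H.4) give
$$\mathbb P\Big(\big\|\textstyle\sum_ju_j\mathbf z_j\big\|^2<\tfrac12\sum_ju_j^2\Big)\le2e^{-M/256}.$$
Apply this to all vectors $m_{sa}(n)$ and $m_{sa}(n)-m_{sa'}(n')$ with $0\le n,n'<K$. There are at most $N^2K^2$ of them. The squared coefficients of $m_{sa}(n)$ sum to $6\kappa^2H^2/(n+\beta)$, and these sums add for a difference. Hence (4) fails with probability at most $2N^2K^2e^{-3\ell}\le1/K$. ∎

Let $F_k(y)$ be the initial value $\rho^\top V$ obtained from (1) when its last term is replaced by $b_{sa}^\top y(s)$. Thus $\rho^\top V_k=F_k(\kappa\boldsymbol\xi_k)$.

This is the optimal value of a layered MDP. At a pair with count $n$, that MDP pays $H$ and stops with probability $\beta/(n+\beta)$. Otherwise it pays $r_{sa}$ and moves according to $\hat P_{k,sa}$. In either case it also pays the perturbation. Every unperturbed policy value lies in $[0,2H]$, so $\omega\le2H$.

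**Lemma A.2 (Gaussian optimism).** *Let $g$ be an independent standard Gaussian vector in $\mathbb R^{|\mathcal S|M}$. On $\mathcal G_k$, we have $\mathbb E[\rho^\top V^*\mid\mathcal F_k]\le\mathbb E[F_k(g)\mid\mathcal F_k]$.*

The proof is in Appendix B. The vector $g$ appears only in the analysis.

*Proof of Theorem 4.5.* **Step 1: optimism.** By Appendix D, each row of the table satisfies a hypothesis of Theorem 4.3 with $\eta=\boldsymbol\xi_k$ and $\delta=1/(3K)$. Together with Lemma A.2, this gives
$$\mathbb E[\rho^\top(V^*-V_k)\mid\mathcal F_k]\le H/K\quad\text{on }\mathcal G_k.$$
Off $\mathcal G_k$ the left side is at most $H$, because Jensen's inequality gives $\mathbb E[\rho^\top V_k\mid\mathcal F_k]\ge F_k(0)\ge0$. By Lemma A.1,
$$\sum_k\mathbb E[\rho^\top(V^*-V_k)]\le2H.\tag{5}$$

**Step 2: Bellman residuals.** Let $x^k$ be the occupancy measure of $\pi_k$ in the true MDP. Telescoping gives
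$$\rho^\top(V_k-V^{\pi_k})=\sum_{s,a}x^k_{sa}\big(Q_k(s,a)-r_{sa}-P_{sa}^\top V_k\big).$$
Given $\mathcal F_k$ and $\boldsymbol\xi_k$, the weight $x^k_{sa}$ depends only on rows in earlier layers, so it is independent of $P_{sa}$. In expectation we may therefore replace $P_{sa}$ by $\bar P_{k,sa}$. The residual becomes
$$e_{k,sa}=\frac{\beta(H-r_{sa})-\alpha_{0,sa}^\top V_k}{n_{k,sa}+\beta}+m_{k,sa}^\top\boldsymbol\xi_k(s).$$
Consequently, $\mathbb E[\rho^\top(V_k-V^{\pi_k})]$ is the expected sum of $e_{k,sa}$ over the pairs visited in episode $k$.

**Step 3: size of the noise.** Let $Y$ be the largest absolute value among the $NK^2$ variables
$$Z=\sqrt{n+\beta}\;m_{sa}(n)^\top\xi_k/\sigma,\qquad 0\le n<K,\quad k\le K.$$
Uniform unit vectors are $M^{-1/2}$-sub-Gaussian. Conditioning on $\xi_k$ therefore gives
$$\mathbb Ee^{|Z|/2}\le2\,\mathbb Ee^{\|\xi_k\|^2/(8M)}\le3,$$
and hence $\mathbb EY\le2\log(3NK^2)\le4\ell$. Backward induction in (1) shows that $V_k\ge-H\sigma Y/\sqrt\beta$. It follows that
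$$e_{k,sa}\le\frac{\beta H+\sqrt\beta H\sigma Y}{n_{k,sa}+\beta}+\frac{\sigma Y}{\sqrt{n_{k,sa}+\beta}}.$$

**Step 4: summation.** A pair is visited at most once per episode. Over all $HK$ visits, the terms $(n_{k,sa}+\beta)^{-1}$ sum to at most $N\ell$, and their square roots sum to at most $2\sqrt{NHK}$. With (5),
$$\mathrm{Regret}(K)\le2H+8\sigma\ell\sqrt{NHK}+\beta HN\ell+4\sqrt\beta H\sigma N\ell^2.$$
Put $\Gamma=H\sqrt{\beta HNK}=H^2\sqrt{\beta|\mathcal X||\mathcal A|K}$. If $K\ge\beta HN$, the four terms are at most $2\Gamma$, $20\kappa\ell\Gamma$, $\ell\Gamma$ and $10\kappa\ell^2\Gamma$. Otherwise $\mathrm{Regret}(K)\le HK\le\Gamma$. ∎

## Appendix B. Proof of the Gaussian optimism Lemma A.2

The lemma is the expectation form of Proposition E.5 of Li et al. (2023), with the second condition in (4) added. We use that condition because all actions at a state read the same index, so their perturbations are dependent. Two known facts are needed.

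*Gaussian–Dirichlet dominance* (Osband and Van Roy, 2017; Osband et al., 2019). Let $P\sim\mathrm{Dirichlet}(\alpha)$ with $\mathbf 1^\top\alpha\ge3$, and let $v$ have entries in $[0,H]$. Let $Z$ be Gaussian with mean at least $\mathbb E[P^\top v]$ and variance at least $3H^2/\mathbf 1^\top\alpha$. Then $\mathbb E\phi(P^\top v)\le\mathbb E\phi(Z)$ for every convex nondecreasing $\phi$.

*Sudakov–Fernique inequality* (see Chatterjee, 2005). If Gaussian vectors $U,U'$ have equal means and $\mathrm{Var}(U_i-U_j)\le\mathrm{Var}(U'_i-U'_j)$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iU'_i$.

*Proof.* Condition on $\mathcal F_k$ and list the states in order of their layers. The $j$th hybrid recursion uses the backup defining $F_k(g)$ at the first $j$ states and the true Bellman backup elsewhere. Hybrid $0$ has initial value $\rho^\top V^*$, and hybrid $|\mathcal S|$ has initial value $F_k(g)$. We show that no step decreases the expectation.

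Let $s$ be the $j$th state, and condition on the transition rows and Gaussian indices of all other states. In hybrids $j-1$ and $j$, the values in the layer after $s$ equal $V^*$. They are now fixed and lie in $[0,H-1]$. In both hybrids, the initial value is the same convex, nondecreasing, piecewise linear function $\phi$ of the value at $s$. Put
$$\mu_a=\frac{\beta H+n_{k,sa}(r_{sa}+\hat P_{k,sa}^\top V^*)}{n_{k,sa}+\beta}\ \ge\ r_{sa}+\bar P_{k,sa}^\top V^*.$$
With independent standard normal variables $\gamma_a$, we claim that
$$\mathbb E\phi\big(\max_a(r_{sa}+P_{sa}^\top V^*)\big)\le\mathbb E\phi\big(\max_a(\mu_a+w_{sa}\gamma_a)\big)\le\mathbb E\phi\big(\max_a(\mu_a+b_{sa}^\top g(s))\big).$$
The first inequality is Gaussian–Dirichlet dominance, applied to one action at a time.

By (4) and the Sudakov–Fernique inequality, the second holds for $\phi(u)=u$. Appending a constant coordinate $t$ to both Gaussian vectors proves it for $\phi(u)=\max(u,t)$. Our $\phi$ is a constant plus a nonnegative combination of such functions, which proves the claim. ∎

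## Appendix C. Comparison under limited independence

### C.1 Preparation for the proof of Theorem 4.3

Let $x(y)$ be a measurable maximizer in the definition of $F(y)$. We keep only its linear response to Gaussian noise:
$$D=\mathbb E[x(g)g^\top],\qquad G=\operatorname{tr}(B^\top D)=\mathbb E\langle Bg,x(g)\rangle.$$
Write $D_i$ for the rows of $D$, and $\bar x_i=\max_{x\in\mathcal P}x_i$. Note that $\ell>1$.

**Lemma C.1.** *There is a point $d\in\mathcal P$ such that*
$$\mathbb EF(g)\le\langle c,d\rangle+G+\delta\omega,\qquad\bar x_i\le e^\ell d_i,\qquad\|D_i\|\le3\sqrt\ell\,d_i\quad\text{for all }i.\tag{6}$$
*Moreover, $v^\top B^\top Dv\ge0$ for every $v$.*

*Proof.* For each coordinate choose a point of $\mathcal P$ that maximizes it, and let $x^\circ$ be the average of these $N$ points. Set
$$d=(1-\delta)\,\mathbb Ex(g)+\delta x^\circ.$$
The first claim follows from $\mathbb EF(g)=\langle c,\mathbb Ex(g)\rangle+G$. The second follows from $d_i\ge\delta\bar x_i/N$.

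For the third, let $v$ be a unit vector and $L=\sqrt{2\ell}$. Since $0\le x_i(g)\le\bar x_i$,
$$\langle D_i,v\rangle\le L\,\mathbb Ex_i(g)+\bar x_i\,\mathbb E(\langle g,v\rangle-L)_+\le\frac32Ld_i+\frac{\bar x_ie^{-\ell}}{\sqrt{2\pi}}\le3\sqrt\ell\,d_i.$$

Finally, let $g'=g-2\langle g,v\rangle v$, which is also standard Gaussian. Adding the optimality inequalities for $x(g)$ and $x(g')$ gives
$$0\le\langle B(g-g'),x(g)-x(g')\rangle=2\langle g,v\rangle\langle Bv,x(g)\rangle+2\langle g',v\rangle\langle Bv,x(g')\rangle.$$
The right side has expectation $4\,v^\top B^\top Dv$. ∎

By (6), both parts of the theorem reduce to proving
$$\mathbb EF(\kappa\eta)\ge\langle c,d\rangle+G.\tag{7}$$

### C.2 Proof of Theorem 4.3(a)

Let $\mathcal E$ be the event that $|\langle D_i,\eta\rangle|\le T\|D_i\|$ for all $i$. A union bound gives $\mathbb P(\mathcal E^c)\le1/(4\Lambda)$. Define
$$\tilde x=d+\frac{\mathbb 1_{\mathcal E}}{3T\sqrt\ell}\,D\eta.$$
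By (6), $\tilde x\ge0$. For every $v$, the vector $Dv=\mathbb E[(x(g)-d)\langle g,v\rangle]$ is parallel to the affine subspace defining $\mathcal P$. Hence $\tilde x\in\mathcal P$.

Put $Z=\eta^\top B^\top D\eta$. By Lemma C.1, the symmetric part of $B^\top D$ is positive semidefinite. Thus $Z=\sum_j\lambda_j\langle v_j,\eta\rangle^2$ for unit vectors $v_j$ and weights $\lambda_j\ge0$ that sum to $G$. It follows that $\mathbb EZ=G$ and, by Minkowski's inequality, $\mathbb EZ^2\le\Lambda G^2$. The Cauchy–Schwarz inequality now gives $\mathbb E[Z\mathbb 1_{\mathcal E^c}]\le G/2$, so $\mathbb E[Z\mathbb 1_{\mathcal E}]\ge G/2$.

The event $\mathcal E$ is invariant under $\eta\mapsto-\eta$, so terms that are odd in $\eta$ have mean zero. Therefore
$$\mathbb EF(\kappa\eta)\ge\mathbb E\langle c+\kappa B\eta,\tilde x\rangle=\langle c,d\rangle+\frac{\kappa\,\mathbb E[Z\mathbb 1_{\mathcal E}]}{3T\sqrt\ell}\ge\langle c,d\rangle+G.\qquad∎$$

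### C.3 Proof of Theorem 4.3(b)

Here we perturb a policy. Feasibility is then automatic, and no union bound is needed.

**Step 1: advantages.** Let $d_s=\sum_ad_{sa}$ and $\pi(a\mid s)=d_{sa}/d_s$, with $\pi$ arbitrary where $d_s=0$. This policy has occupancy measure $d$. For a reward vector $R$, let $A^R_{sa}=Q^\pi(s,a)-V^\pi(s)$ be its advantage, which is linear in $R$. The performance difference identity (Kakade and Langford, 2002) states that
$$\langle R,x-d\rangle=\sum_{s,a}x_{sa}A^R_{sa}\qquad(x\in\mathcal P).\tag{8}$$
Write $A^{By}_{sa}=\langle\psi_{sa},y\rangle$ and $\Psi=\sum_{s,a}d_{sa}\|\psi_{sa}\|$. Taking $R=Bg$ and $x=x(g)$ in (8), and using (6), we obtain
$$G=\sum_{s,a}\langle\psi_{sa},D_{sa}\rangle\le3\sqrt\ell\,\Psi.\tag{9}$$

**Step 2: a tilted policy.** Fix $\eta$. Let $R=c+\kappa B\eta$ and $A=A^R$, and define
$$u_{sa}=\mathbb 1\{A_{sa}>0\}-\sum_{a'}\pi(a'\mid s)\mathbb 1\{A_{sa'}>0\}\in[-1,1].$$
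For $|\lambda|\le1/2$, the formula $\pi_\lambda(a\mid s)=\pi(a\mid s)(1+\lambda u_{sa})$ defines a policy. Since $\sum_a\pi(a\mid s)A_{sa}=0$,
$$\sum_a\pi_\lambda(a\mid s)A_{sa}=\frac\lambda2\sum_a\pi(a\mid s)|A_{sa}|.\tag{10}$$

**Step 3: no state loses much mass.** Let $d_s^\lambda$ be the probability that $\pi_\lambda$ reaches $s$, and suppose $d_s>0$. Let $U_s$ be the expected sum of $u$ over the steps before $s$, under $\pi$ and conditionally on reaching $s$. The ratio $d_s^\lambda/d_s$ is the corresponding conditional expectation of $\prod(1+\lambda u)$. By Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\exp(\lambda U_s-\lambda^2H)\le\frac{d_s^\lambda}{d_s}\le e^\ell.\tag{11}$$
For the upper bound, follow $\pi_\lambda$ until $s$ and then take any fixed action $a$. This shows that $d_s^\lambda\le\bar x_{sa}\le e^\ell d_s$.

Put $W=\sqrt{\ell(H+\ell)}$. Taking $\lambda=-\ell/(2W)$ in (11) gives $U_s\ge-5W/2$. Taking next $\lambda=\tau:=1/(4W)$ gives
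$$d_s^\tau\ge e^{-5/8-1/16}\,d_s\ge d_s/2.$$
This holds for every state and every value of $\eta$.

**Step 4: conclusion.** Apply (8) to the occupancy measure of $\pi_\tau$. By (10) and Step 3,
$$F(\kappa\eta)\ge\langle c+\kappa B\eta,d\rangle+\frac\tau4\sum_{s,a}d_{sa}\big|A^c_{sa}+\kappa\langle\psi_{sa},\eta\rangle\big|.$$
By symmetry, each absolute value has mean at least $\kappa\,\mathbb E|\langle\psi_{sa},\eta\rangle|$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ bounds this below by $\kappa\|\psi_{sa}\|/\sqrt\Lambda$. Hence
$$\mathbb EF(\kappa\eta)\ge\langle c,d\rangle+\frac{\kappa\Psi}{16W\sqrt\Lambda}\ge\langle c,d\rangle+3\sqrt\ell\,\Psi.$$
With (9), this proves (7). ∎

### C.4 Proof of Proposition 4.4

(i) Let $J=2^t-1>q$. Alon et al. (1986) construct a multiset $\Omega$ of $2(J+1)^{q/2}$ vectors in $\{-1,1\}^J$ whose uniform element is $q$-wise independent. Let $\eta$ be this element times an independent uniform sign. Define
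$$F(y)=\max\{\langle u,y\rangle:\ |\langle u,\epsilon\rangle|\le1\text{ for all }\epsilon\in\Omega\}.$$
Introduce the $N=2|\Omega|$ slack variables $x^\pm_\epsilon=1\pm\langle u,\epsilon\rangle$. Pairwise independence gives $u=N^{-1}\sum_\epsilon(x^+_\epsilon-x^-_\epsilon)\epsilon$, so $F$ has the required form with $c=0$.

By construction $F(\kappa\eta)\le\kappa$. On the other hand, $F(g)\ge\|g\|^2/\max_\epsilon|\langle g,\epsilon\rangle|$. By the Cauchy–Schwarz inequality,
$$\mathbb EF(g)\ge\frac{(\mathbb E\|g\|)^2}{\mathbb E\max_\epsilon|\langle g,\epsilon\rangle|}\ge\frac{J/2}{\sqrt{2J\log N}}\ge\frac{N^{1/q}}{6\sqrt{\log N}},$$
where the last step uses $N^{1/q}\le2\sqrt J$.

(ii) Identify the second layer with $\mathbb F_2^t$. Take $\epsilon(s)=(-1)^{\theta_0+\langle\theta,s\rangle}$ with $(\theta_0,\theta)$ uniform. These signs are three-wise independent, since any three distinct points of $\mathbb F_2^t$ are affinely independent.

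Let all $b_s$ equal the same unit vector. Let $p$ and $p'$ be uniform on $\{s_1=0\}$ and $\{s_1=1\}$. Then $|\sum_s(p_s-p'_s)\epsilon(s)|$ equals $2$ with probability $1/|\mathcal X|$ and is zero otherwise. By (2),
$$\mathbb EF(\kappa\eta)=\sqrt{2/\pi}\,\frac{\kappa}{|\mathcal X|},\qquad\mathbb EF(g)=\sqrt{2/\pi}\,\frac1{\sqrt{|\mathcal X|}}.$$

(iii) Require $\sum_sv_s=0$, and $\sum_sv_s\epsilon(s)b_s=0$ for each seed. These are at most $1+2^tM<|\mathcal X|$ linear equations, so they have a nonzero solution. After scaling, it equals $p-p'$ for two probability vectors. By (2), $\mathbb EF(\kappa\eta)=0<\mathbb EF(g)$. ∎

## Appendix D. Moment conditions for hashed signs

Let $\eta(s)=\epsilon(s)\xi$, with signs that are at least four-wise independent. Then $\eta$ is symmetric and has identity covariance. For a unit vector $v=(v_s)_{s\in\mathcal S}$, write
$$\langle v,\eta\rangle=\sum_s\epsilon(s)h_s,\qquad h_s=\langle v_s,\xi\rangle.$$
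For Gaussian $\xi$ and even $q$, Minkowski's inequality in $L^{q/2}$ gives
$$\mathbb E\|h\|^q\le(q-1)!!\le q^{q/2}.\tag{12}$$

**The first two rows of Theorem 4.5.** Suppose the signs are $q$-wise independent. Given $\xi$, the sum has the same $q$th moment as under independent signs, which is at most $(q-1)!!\,\|h\|^q$. Hence
$$\mathbb E\langle v,\eta\rangle^q\le((q-1)!!)^2\le q^q.$$
The case $q=4$ gives $\Lambda=9$, and Markov's inequality permits $T=q(36N)^{1/q}$. Parts (a) and (b) of Theorem 4.3 yield the two stated values of $\kappa$.

**The third row.** Gopalan et al. (2015) give an explicit generator of $n$ signs that matches the uniform probability of every halfspace to within $\theta$. Its seed has length $O(\log(n/\theta)(\log\log(n/\theta))^2)$. Take $n=|\mathcal S|$ and $\theta=1/(180N)$, and multiply the output coordinatewise by an independent four-wise independent family.

The product is four-wise independent, so $\Lambda=9$. Conditioning on $\xi$ and on the four-wise independent factor, Hoeffding's inequality and the halfspace guarantee give
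$$\mathbb P\big(|\langle v,\eta\rangle|>\sqrt{2\log(1/\theta)}\,\|h\|\big)\le4\theta.$$
Let $q$ be the least even integer above $\log(1/\theta)$. By (12), $\mathbb P(\|h\|>e\sqrt q)\le\theta$. Since $5\theta=1/(36N)$, Theorem 4.3(a) applies with
$$T=e\sqrt{2q\log(1/\theta)}=O(\log N),\qquad\kappa=6T\sqrt\ell.$$

**Signed one-hot index.** Let $\xi$ be uniform on $\{\pm\sqrt Me_1,\dots,\pm\sqrt Me_M\}$, a symmetrization used for linear bandits by Janz et al. (2024). Then $\|h\|^2\le M$ and $\mathbb E\|h\|^2=1$. With $q$-wise independent signs, we may therefore take
$$\Lambda=3M,\qquad T=\sqrt{qM}\,(12MN)^{1/q}.$$
Appendix A uses only one further property of the index, namely $2\,\mathbb Ee^{\|\xi\|^2/(8M)}\le3$, which still holds. Thus the bound of Theorem 4.5 holds with $\kappa=6T\sqrt\ell$. This is polylogarithmic when $M=\lceil768\,\ell\rceil$ and $q\asymp\log(MN)$.
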